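# When Are Evenly Spread Spectrum Holes Best? A Characterization for the Saturation Throughput of a Cognitive WLAN

Claude

*Autonomous unpublished manuscript*

**Abstract.** Numerical results for a cognitive WLAN overlaid on WiMAX suggest that spreading spectrum holes over time improves the saturation throughput. We determine exactly when a perfectly even spread is optimal. The protocol is modeled as a finite Markov chain of stages. Each stage needs an independent random amount of its own fluid resource, whose availability varies arbitrarily but does not react to the protocol. We prove that constant availability maximizes the throughput at all mean rates if and only if the chain is reversible and every stage requirement $S$ satisfies $E\sin(\omega S)\ge0$ for all $\omega>0$. As a special case, this identifies the service distributions for which Ross's loss conjecture holds in the single-server system without a buffer. For a reversible chain with arbitrary requirements, uneven availability gains at most a factor of two. For fixed-size packets and uniform contention times, we find the exact supremum of the throughput over all hole patterns with a given mean rate and unrestricted peak rate.

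## 1 Introduction

A time-scheduled primary network decides both how much spectrum is left to secondary users (SUs) and when it is left. The amount is dictated by the primary traffic, but the timing is partly a choice of the scheduler. Timing matters because a WLAN cannot use a hole that appears while its nodes are contending.

In [1], Rahimzadeh and Ashtiani evaluate the saturation throughput of an 802.11-based WLAN that uses the empty downlink slots of WiMAX. They find numerically that horizontal striping outperforms vertical striping, and conclude that sporadic opportunities are better for SUs. If this were a general principle, the best pattern would supply holes at a constant rate. We ask for which protocols that is true.

Related questions have been studied in queueing theory. In [2], Ross conjectured that a fluctuating Poisson arrival rate increases delay and loss. In [3] the delay statement is proved for one server, and in [4] the loss statement is shown to fail in general. In [5]–[8] positive results on loss are obtained for exponential service or for special modulating processes. In [9] a spectral condition on the service law is found for a different Ross-type comparison, at second order in light traffic. To our knowledge, the service laws for which the loss statement holds have not been characterized, even for one server.

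In control theory the same effect is called gain of entrainment. In [10] it is proved that periodic rates never increase the throughput of the ribosome flow model. Its one-site case is the two-stage exponential case of our problem. In [11] and [12] it is shown that modulating the escape rates of a reversible jump process creates no net current. We use the same type of modulation, but study the total number of transitions.

The contributions of this paper are as follows. All of them concern the model of Sections 2 and 3.

1. We give a necessary and sufficient condition for the even pattern to be optimal at all mean rates (Theorem 1). Patterns need not be periodic, Markovian or nearly constant.
2. We deduce the corresponding criteria for the WLAN and for the single-server loss system (Corollaries 1 and 2).
3. We bound the gain of any pattern for reversible protocols with arbitrary distributions (Theorem 2). This covers fixed packets and 802.11 contention with independent virtual slots (Corollary 3).
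4. We solve the pattern design problem for fixed packets and uniform contention times, without a peak-rate limit (Theorem 3).

Section 2 describes the scenario and Section 3 models the primary network. Section 4 contains the theorems and proofs. Section 5 gives examples and Section 6 concludes.

## 2 Cognitive Network Scenario

### 2.1 Primary Network

The base station schedules its own traffic frame by frame and announces which slots are empty. The SUs do not affect its decisions. We treat empty slots as a fluid, so a packet may use fractions of slots.

### 2.2 Secondary Network

As in [1], saturated SUs contend on a separate control channel. The winner sends one packet through the empty slots and resumes after any interruption. The network thus alternates between a contention stage, which needs an amount $C$ of time including control signals, and a transmission stage, which needs an amount $S$ of slots. Successive requirements are assumed independent. For 802.11 this holds under the usual approximation of independent virtual slots [13].

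More generally, a *protocol* has stages $1,\dots,n$, with $n\ge2$. They are visited according to an irreducible transition matrix $P$ with stationary row vector $\pi$. Each visit to stage $j$ requires an independent copy of a random variable $S_j>0$ with finite mean $m_j$. The protocol is *reversible* if $\pi_jP_{jl}=\pi_lP_{lj}$ for all $j,l$.

The two-stage WLAN is reversible. So is the *star* protocol, in which contention leads with probability $p_j>0$ to a transmission stage of SU $j$ and then back to contention. In the star, each SU may have its own packet distribution and see its own holes.

We call a positive random variable $S$ with finite mean **sine-positive** if

$$E\sin(\omega S)\ge0\qquad\text{for all }\omega>0 .$$

## 3 Analytical Model for Primary Network

Let $A_j(t)$ be the amount of resource offered to stage $j$ during $[0,t]$. A *pattern* is a collection of continuous nondecreasing functions $A_j$ with

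$$A_j(0)=0,\qquad A_j(t)/t\to c_j\in(0,\infty).$$

For the contention stage of [1], $A_j(t)=t$. For the transmission stage, $A_j$ counts empty slots, and $c_j$ does not depend on the striping. A random primary network that is independent of the SUs is covered by conditioning on its path, so any correlation between frames is allowed.

A visit to stage $j$ that starts at time $s$ with requirement $S$ ends at

$$\inf\{t:\ A_j(t)\ge A_j(s)+S\}.\tag{1}$$

The first visit starts at time $0$. Let $N(T)$ be the expected number of visits completed by time $T$, and define

$$\Theta=\limsup_{T\to\infty}N(T)/T .$$

Completed visits to stage $j$ use disjoint parts of $A_j(T)$, so $N(T)=O(T)$ by the elementary renewal theorem. In the two-stage and star protocols the packet throughput is $\Lambda=\Theta/2$.

For the *even* pattern $A_j(t)=c_jt$, the throughput is

$$\Theta_0=\Big(\sum_j\pi_jm_j/c_j\Big)^{-1}.\tag{2}$$

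A pattern is *proportional* if all the functions $A_j/c_j$ coincide. It is then a time change of the even pattern and also has throughput $\Theta_0$.

## 4 Analytical Model for Secondary Network

**Theorem 1.** *The following are equivalent.*

*(a) $\Theta\le\Theta_0$ for all mean rates $c_1,\dots,c_n$ and all patterns with those rates.*

*(b) The protocol is reversible and every $S_j$ is sine-positive.*

*If (b) fails, then (a) is violated, at suitable mean rates, by positive sinusoidal rates $A_j'$ with a common period.*

*If (b) holds with $E\sin(\omega S_j)>0$ for all $j$ and $\omega>0$, then a pattern whose increments have a common period attains $\Theta_0$ only if it is proportional.*

### 4.1 Optimality of the Even Pattern

Consider two independent copies of the protocol that see the same pattern. We count how often one copy enters a stage occupied by the other. Reversibility determines a weighted total of these encounters, and sine-positivity bounds the same total from below.

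For a requirement $S$ with mean $m$, put

$$K(y)=\Pr(S>|y|),\qquad \kappa(\omega)=\int_0^\infty K(y)\cos(\omega y)\,dy=\frac{E\sin(\omega S)}{\omega},$$

and let $\mathcal E(\nu,\nu')=\iint K(y-y')\,\nu(dy)\,\nu'(dy')$. The first lemma is a form of the standard energy bound for positive definite kernels.

**Lemma 1.** *Let $S$ be sine-positive. Then $S$ has no atoms and $K$ is positive definite. Fix $\omega>0$. If $\nu$ is a finite positive measure on $[0,L]$ with mass $|\nu|$, and $\hat\nu(\omega)=\int e^{i\omega y}\nu(dy)$, then*

$$\tfrac12\mathcal E(\nu,\nu)\ge\frac{(m-o(1))|\nu|^2+2\kappa(\omega)|\hat\nu(\omega)|^2}{L},\tag{3}$$

*where $o(1)\to0$ as $L\to\infty$, uniformly in $\nu$.*

*Proof.* The function $K$ is bounded, integrable and continuous at $0$, and its Fourier transform is $2\kappa\ge0$. Gaussian smoothing and Fatou's lemma show that $\kappa$ is integrable. By Fourier inversion, $K$ agrees almost everywhere with a continuous positive definite function. Since $K$ is even and right-continuous on $[0,\infty)$, they agree everywhere. This proves the first claims.

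Let $r(y)=2\operatorname{Re}\big(\overline{\hat\nu(\omega)}e^{i\omega y}\big)$. Let $\ell$ be the signed measure with density $(|\nu|+r(y))/L$ on $[-\sqrt L,L+\sqrt L]$. This density is at most $3|\nu|/L$ in absolute value. Hence $|K*\ell|\le6m|\nu|/L$ everywhere, and uniformly on $[0,L]$,

$$(K*\ell)(y)=\frac2L\big(m|\nu|+\kappa(\omega)r(y)\big)+o(|\nu|/L).$$

We have $\int r\,d\nu=2|\hat\nu(\omega)|^2$. Over a period, $r$ has mean $0$ and $r^2$ has mean $2|\hat\nu(\omega)|^2$. Therefore $\mathcal E(\nu,\ell)$ and $\mathcal E(\ell,\ell)$ both equal

$$\frac2L\big(m|\nu|^2+2\kappa(\omega)|\hat\nu(\omega)|^2\big)+o(|\nu|^2/L).$$

Now (3) follows from $\mathcal E(\nu-\ell,\nu-\ell)\ge0$. ∎

Let $\alpha_j(t)$ and $\beta_j(t)$ be the expected numbers of entries to and exits from stage $j$ during $(0,t]$. Let $x_j(t)$ be the probability of being in stage $j$ at time $t$. As row vectors, these satisfy the traffic equations

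$$\alpha=\beta P,\qquad x(t)=x(0)+\alpha(t)-\beta(t),\qquad N=\sum_j\beta_j.\tag{4}$$

**Lemma 2.** *If the protocol is reversible and no $S_j$ has atoms, then $\alpha_j(T)=\pi_jN(T)+O(1)$ and*

$$\sum_j\frac1{\pi_j}\int_0^Tx_j\,d\alpha_j=N(T)+O(1).\tag{5}$$

*Proof.* A visit that starts at $s$ can end at a given time $t$ only if its requirement equals $A_j(t)-A_j(s)$. This has probability zero. So $\alpha$, $\beta$ and $x$ are continuous, and they have locally bounded variation.

Put $\Pi=\operatorname{diag}(\pi)$ and $B=\Pi-\Pi P+\pi^{\mathsf T}\pi$. By reversibility $B$ is symmetric. It is invertible because, for real $f\ne0$,

$$fBf^{\mathsf T}=\tfrac12\sum_{j,l}\pi_jP_{jl}(f_j-f_l)^2+\Big(\sum_j\pi_jf_j\Big)^2>0 .$$

Let $\mathbf 1$ be the row vector of ones. Then $\mathbf 1B=\pi$, and (4) gives $\beta\Pi^{-1}B=x(0)-x+N\pi$. Hence

$$\beta(t)\Pi^{-1}=N(t)\mathbf 1+\big(x(0)-x(t)\big)B^{-1}.$$

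With (4), this proves the first claim. Since $\sum_jx_j=1$ and $B^{-1}$ is symmetric, it also gives

$$\sum_j\frac1{\pi_j}\int_0^Tx_j\,d\beta_j=N(T)-\tfrac12\Big[xB^{-1}x^{\mathsf T}\Big]_0^T .$$

Replacing $d\beta_j$ by $d\alpha_j=d\beta_j+dx_j$ adds the bounded term $\sum_j[x_j^2]_0^T/(2\pi_j)$. ∎

*Proof that (b) implies (a).* A visit that started at $s$ is still in progress at $t$ with probability $K_j(A_j(t)-A_j(s))$. Omitting the initial visit, we get

$$x_j(t)\ge\int_0^tK_j\big(A_j(t)-A_j(s)\big)\,d\alpha_j(s).$$

Let $\nu_j^T$ be the image under $A_j$ of the measure $d\alpha_j$ on $(0,T]$. By the symmetry of $K_j$,

$$\int_0^Tx_j\,d\alpha_j\ge\tfrac12\mathcal E_j(\nu_j^T,\nu_j^T).$$

Insert this into (5), and apply (3) with $L=A_j(T)$ and $|\nu_j^T|=\pi_jN(T)+O(1)$. Dividing by $T$ gives, for every fixed $\omega>0$,

$$\frac{N(T)}T\ge\frac1{\Theta_0}\Big(\frac{N(T)}T\Big)^2+\sum_j\frac{2\kappa_j(\omega)}{\pi_jc_j}\Big|\frac{\hat\nu_j^T(\omega)}T\Big|^2-o(1).\tag{6}$$

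Thus $\Theta\ge\Theta^2/\Theta_0$, and so $\Theta\le\Theta_0$. ∎

*Proof of the equality statement.* Let $T_0$ be the common period, and take a sequence of times along which $N(T)/T\to\Theta_0$. By (6), $\hat\nu_j^T(\omega)=o(T)$ along this sequence for all $j$ and $\omega>0$. The same holds for the image of $d\beta_j$. Indeed, that image differs from the convolution of $\nu_j^T$ with the law of $S_j$ only through the initial visit and the visit in progress at $T$, and hence by at most $2$ in total variation.

Reduce the measures $d\alpha_j/T$ and $d\beta_j/T$ on $(0,T]$ modulo $T_0$, and pass to weak subsequential limits $\bar\alpha_j$ and $\bar\beta_j$. Each has mass $\pi_j\Theta_0$. Their images under $A_j$ lie on the circle of length $c_jT_0$, and all their nonconstant Fourier coefficients vanish. These images are therefore uniform. In particular, intervals on which $A_j$ is constant carry no mass, and

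$$\bar\alpha_j=\bar\beta_j=\frac{\pi_j\Theta_0}{c_jT_0}\,dA_j .$$

By (4), the vector $(\pi_j\,dA_j/c_j)_j$, evaluated on any arc, is invariant under $P$. It is thus a multiple of $\pi$, so the pattern is proportional. ∎

### 4.2 Construction of Better Patterns

We now compute the effect of a small sinusoidal modulation. Put

$$\psi_j(\omega)=Ee^{i\omega S_j},\qquad h_j(\omega)=\frac{\operatorname{Im}\psi_j(\omega)}{|1-\psi_j(\omega)|^2},\qquad \Phi_r=\operatorname{diag}\big(\psi_j(r/c_j)\big),$$

where $h_j$ is defined when $\psi_j\ne1$. Write $\phi_j=\psi_j(1/c_j)$. Call the rate vector $c$ *regular* if all $\phi_j\ne1$ and both $I-P\Phi_1$ and $I-P\Phi_2$ are invertible.

For a complex row vector $u$, put $\xi=uP-u$ and

$$Q_c(u)=\sum_l\frac{h_l(1/c_l)}{\pi_l}|\xi_l|^2+\operatorname{Im}\sum_{j,l}\frac{u_jP_{jl}\bar u_l}{\pi_l}.\tag{7}$$

**Lemma 3.** *If $c$ is regular and $Q_c(u)<0$ for some $u$, then some pattern with positive sinusoidal rates of means $c_j$ and period $2\pi$ has $\Theta>\Theta_0$.*

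*Proof.* Define

$$v_l=\frac{\phi_l\xi_l}{1-\phi_l},\qquad \zeta=v-u,\qquad z_l=\frac{\bar\zeta_l}{\pi_l},\qquad a_l(t)=\operatorname{Re}(z_le^{it}).$$

For small $\varepsilon>0$ take $A_l(t)=c_l\big(t+\varepsilon a_l(t)-\varepsilon a_l(0)\big)$.

*Step 1: the embedded chain.* Let the $k$-th visit be to stage $J_k$ and end at time $T_k$. Let $X_k$ be its requirement divided by $c_{J_k}$, and put $Y_k=T_k+\varepsilon a_{J_k}(T_k)$. By (1),

$$Y_{k+1}=Y_k+D_{J_kJ_{k+1}}(Y_k)+X_{k+1}.$$

Here $D_{jl}(y)=\varepsilon(a_l-a_j)(t)$, where $t$ solves $t+\varepsilon a_j(t)=y$. Uniformly in $y$,

$$D_{jl}(y)=\varepsilon(a_l-a_j)(y)-\varepsilon^2a_j(y)(a_l'-a_j')(y)+O(\varepsilon^3).\tag{8}$$

The pair $(J_k,Y_k\bmod2\pi)$ is a Feller chain on a compact space. By the strong law for bounded martingale differences, almost surely every limit point of its empirical measures is invariant. The same law, together with $k^{-1}(X_1+\dots+X_k)\to1/\Theta_0$, shows that every limit point of $T_k/k$ has the form $1/\Theta_0+\Delta(\mu)$. Here $\mu$ is an invariant law and

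$$\Delta(\mu)=E_\mu\sum_lP_{Jl}D_{Jl}(Y).$$

Under any such $\mu$, the stage $J$ has law $\pi$. All error terms below are uniform in $\mu$.

*Step 2: Fourier coefficients.* Put $w_j^{(r)}=E_\mu[e^{irY};J=j]$. Invariance gives

$$w_l^{(r)}=\psi_l(r/c_l)\sum_jP_{jl}\,E_\mu\big[e^{ir(Y+D_{jl}(Y))};J=j\big].$$

Thus $w^{(r)}(I-P\Phi_r)=O(\varepsilon)$, and regularity gives $w^{(r)}=O(\varepsilon)$ for $r=1,2$.

Expand the equation for $r=1$ one order further, using $e^{iy}a_l(y)=(\bar z_l+z_le^{2iy})/2$. This gives

$$w^{(1)}=\Big(w^{(1)}P+\frac{i\varepsilon}2(\zeta-\zeta P)\Big)\Phi_1+O(\varepsilon^2).$$

By construction, $(vP+\zeta-\zeta P)\Phi_1=(v+\xi)\Phi_1=v$. Hence

$$w^{(1)}=\frac{i\varepsilon}2v+O(\varepsilon^2).$$

*Step 3: the drift.* Up to $O(\varepsilon^3)$, the first term of (8) contributes to $\Delta(\mu)$ the amount

$$\varepsilon\operatorname{Re}\sum_{j,l}w^{(1)}_jP_{jl}(z_l-z_j)=-\frac{\varepsilon^2}2\operatorname{Im}\sum_l(vP-v)_lz_l .$$

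The product $a_j(a_l'-a_j')$ equals $-\frac12\operatorname{Im}(\bar z_jz_l)$ plus a second harmonic, and $w^{(2)}=O(\varepsilon)$. So the second term of (8) contributes $\frac{\varepsilon^2}2\operatorname{Im}\sum_l(\zeta P)_lz_l+O(\varepsilon^3)$.

Now $vP-v-\zeta P=\xi-\zeta$, and each $\zeta_lz_l$ is real. Therefore

$$\Delta(\mu)=-\frac{\varepsilon^2}2\operatorname{Im}\sum_l\frac{\xi_l(\bar v_l-\bar u_l)}{\pi_l}+O(\varepsilon^3)=\frac{\varepsilon^2}2Q_c(u)+O(\varepsilon^3).$$

The last equality uses $\operatorname{Im}\frac{\phi_l}{1-\phi_l}=h_l(1/c_l)$.

For small $\varepsilon$, it follows that $\limsup T_k/k$ is almost surely at most a constant smaller than $1/\Theta_0$. Fatou's lemma, applied to the number of completed visits, gives $\Theta>\Theta_0$. ∎

*Proof that (a) implies (b).* We need two facts.

First, regular vectors are dense. The function $\psi_j$ is analytic in the upper half-plane and continuous up to the real axis, with $\psi_j(0)=1$ and $\psi_j(i\infty)=0$. By the reflection principle it is not constant on any real interval. The polynomial $\det(I-P\operatorname{diag}(f))$ is affine in each $f_j$ and equals $1$ at $f=0$. It therefore cannot vanish on a product of sets that each have at least two points. So each regularity condition holds on a dense open set of rate vectors.

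Second, $\inf_{\omega>0}h_j(\omega)\le0$ for every distribution. Otherwise, for some $\eta>0$ and all $\omega>0$,

$$\operatorname{Im}\psi_j\ge\eta|1-\psi_j|^2\ge\eta(1-2\operatorname{Re}\psi_j).$$

The average of $\psi_j$ over $[0,\Omega]$ is $E[(e^{i\Omega S_j}-1)/(i\Omega S_j)]$, which tends to $0$. Averaging the inequality would give $0\ge\eta$.

Suppose now that $\pi_jP_{jl}\ne\pi_lP_{lj}$ for some $j,l$. Take $u_j=\pi_j$, $u_l=\pm i\pi_l$, and all other entries zero. The last term of (7) is $\mp(\pi_jP_{jl}-\pi_lP_{lj})$, which is negative for one choice of sign. By the second fact, the rates can be chosen so that $Q_c(u)<0$.

Suppose instead that $S_j$ is not sine-positive. Choose $c_j$ with $h_j(1/c_j)<0$, and let $u$ be the $j$-th unit vector. The last term of (7) vanishes, and $\xi_j=P_{jj}-1\ne0$. By the second fact, the other rates can be chosen so that $Q_c(u)<0$.

In both cases, continuity and the first fact allow $c$ to be regular. Lemma 3 then shows that (a) fails. This completes the proof of Theorem 1. ∎

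### 4.3 Consequences for the WLAN and for Loss Systems

In the pattern of Lemma 3, any one function $A_j$ can be taken as the new time variable. This divides both $\Theta$ and $\Theta_0$ by $c_j$, and leaves the other rates positive and periodic. So the equivalence in Theorem 1 remains true when one stage is required to have $A_j(t)=t$. Applying it to the star protocol gives the following.

**Corollary 1.** *Let contention take time $C$, and let SU $j$ win with probability $p_j$ and then need $S_j$ slots. The bound*

$$\Lambda\le\Big(EC+\sum_jp_j\,ES_j/c_j\Big)^{-1},$$

*which evenly spread holes attain, holds for all hole patterns and all mean rates if and only if $C$ and every $S_j$ are sine-positive.*

Theorem 1 also identifies a setting in which the striping conclusion of [1] is exact. Suppose that every frame has the same number of empty slots, and that contention runs exactly during downlink time. The latter holds in FDD, and in TDD if the contention timers are frozen during the uplink. Horizontal striping, viewed as a constant hole rate over the downlink, is then proportional. It is optimal among all allocations when $C$ and $S$ are sine-positive. When both sine transforms are strictly positive, it is strictly better than every other periodic pattern of holes.

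**Corollary 2.** *Consider one server with no buffer and i.i.d. service times $S>0$ of finite mean. Let arrivals be Poisson with a locally integrable rate $\lambda(t)$ whose time average is $\bar\lambda\in(0,\infty)$. The long-run acceptance rate is at most its constant-rate value $\bar\lambda/(1+\bar\lambda ES)$, for every such $\lambda(\cdot)$, if and only if $S$ is sine-positive.*

*Proof.* Use two stages. The idle stage has a unit exponential requirement and $A_1(t)=\int_0^t\lambda$. The busy stage has requirement $S$ and $A_2(t)=t$. ∎

The condition is easy to check for the usual families.

- **Nonincreasing densities** are sine-positive. By Khinchine's theorem [14], such a variable can be written as $UV$ with $U$ uniform on $[0,1]$ and independent of $V>0$. Then $E\sin(\omega UV)=E[(1-\cos\omega V)/(\omega V)]\ge0$.
- **Gamma distributions** are sine-positive exactly when the shape $a$ is at most $2$. At unit scale the sine transform is $(1+\omega^2)^{-a/2}\sin(a\arctan\omega)$.
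- **Distributions with $\Pr(S\le y)=o(y^2)$** as $y\to0$ are never sine-positive. By Lemma 1, $K$ would be a characteristic function equal to $1-o(y^2)$, which forces $K\equiv1$.

The last class contains fixed sizes and every lognormal distribution, however large its variance.

### 4.4 Bounds for Arbitrary Distributions

The packets of [1] have fixed size, and its contention stage contains a fixed handshake. Neither is sine-positive, so we next bound the possible gain. Define

$$m_j^*=\sup\{ES':\ S'\text{ is sine-positive and stochastically at most }S_j\}.$$

**Theorem 2.** *For a reversible protocol and every pattern,*

$$\Theta\le\Big(\sum_j\pi_jm_j^*/c_j\Big)^{-1}\le2\Theta_0 .\tag{9}$$

*If $S_j=d+Z$, where $d\ge0$ is constant and $Z$ is zero or has a nonincreasing density, then $m_j^*\ge m_j-d/2$. The factor $2$ is attained. Without reversibility, a protocol with $n$ stages can have $\Theta=n\Theta_0$.*

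*Proof.* The time (1) is nondecreasing in $s$ and in $S$. By coupling, replacing each requirement by a stochastically smaller one cannot lower $\Theta$. Theorem 1 then gives the first inequality.

Let $U$ be an independent uniform variable on $[0,1]$. Then $US_j\le S_j$ is sine-positive, so $m_j^*\ge m_j/2$. If $Z=UV$, then $U(d+V)\le d+Z$ is sine-positive and has mean $m_j-d/2$.

Finally, take a directed cycle of $n$ stages with unit requirements. Let the resources take turns, in cyclic order, at supplying one unit during one time unit. Then $\Theta=1$ and $\Theta_0=1/n$. The case $n=2$ is reversible. ∎

Consider now 802.11 contention with independent virtual slots. A slot is idle, collided or successful with probabilities $P^{(I)},P^{(C)},P^{(S)}$, where $0<P^{(S)}<1$. Idle and collided slots last $T^{(I)}$ and $T^{(C)}$. Then $C=d+C'$, where $d$ is the total duration of RTS, CTS and ACK, and $C'$ is the duration of the slots before the first success.

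**Corollary 3.** *In this model, suppose that $b=\max(T^{(I)},T^{(C)})\le d$. Let packets need exactly $s$ slots, let holes have mean rate $c$, and put $\tau=s/c$. Then, for every primary traffic path and every striping,*

$$\frac1\Lambda\ge EC+\tau-\frac{d+b+\tau}2 .$$

*Proof.* We use Lundberg's tilting argument. Choose $\gamma>0$ with $P^{(I)}e^{\gamma T^{(I)}}+P^{(C)}e^{\gamma T^{(C)}}=1$. Use these two terms as the probabilities of the steps $T^{(I)}$ and $T^{(C)}$ of a random walk. Let $Z_y\in(y,y+b]$ be its first position above $y\ge0$. Then $\Pr(C'>y)=Ee^{-\gamma Z_y}$, so

$$e^{-\gamma(y+b)}\le\Pr(C'>y)\le e^{-\gamma y}.$$

Hence $EC'\le1/\gamma$, and $C$ is stochastically at least $d-b$ plus an exponential variable of mean $1/\gamma$. The contention stage therefore has

$$m^*\ge(d-b)/2+1/\gamma\ge EC-(d+b)/2 .$$

The transmission stage has $m^*\ge s/2$. Now apply (9). ∎

### 4.5 Best Patterns for Fixed-Size Packets

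Consider the two-stage WLAN with contention in real time and packets of exactly $s$ slots. Let $\Lambda^*$ be the supremum of $\Lambda$ over all hole patterns of mean rate $c$, with no limit on the peak rate. Put $\tau=s/c$. The even pattern has $1/\Lambda=EC+\tau$.

**Theorem 3.** *(i) If $C$ has a nonincreasing density bounded by $f_0$, then*

$$EC+\frac\tau2\le\frac1{\Lambda^*}\le EC+\frac\tau2+\frac{f_0\tau^2}8 .$$

*(ii) If $C$ is uniform on $[0,W]$, then*

$$\Lambda^*=\frac2W\,g\Big(\frac W\tau\Big),$$

*where $g$ is the piecewise linear function with $g(k)=k/(k+1)$ for $k=0,1,2,\dots$*

*Proof of (i).* The lower bound follows from Theorem 2.

For the upper bound, use a comb: supply $s$ slots in each interval $[k\tau-\eta,k\tau]$ and none elsewhere. If a packet ends by time $k\tau$, the next one ends by $(k+\lceil(C+\eta)/\tau\rceil)\tau$. Letting $\eta\to0$ gives

$$1/\Lambda^*\le\tau E\lceil C/\tau\rceil=\tau\sum_{k\ge0}K(k\tau),\tag{10}$$

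where $K(y)=\Pr(C>|y|)$. The right side is $\tau/2$ plus the trapezoidal approximation of $\int_0^\infty K=EC$. The error of that approximation is at most $\tau^2/8$ times the total variation of $K'$ on $(0,\infty)$, which is at most $f_0$.

*Proof of (ii), achievability.* If $W/\tau=k$ is an integer, the right side of (10) is $W(k+1)/(2k)$, as required. If $k<W/\tau<k+1$, alternate long blocks of the combs with spacings $W/k$ and $W/(k+1)$, in the proportions that give mean rate $c$. For $k=0$ the first type of block has no holes. Boundary effects vanish as the blocks grow, which gives the linear interpolation.

*Proof of (ii), converse.* Fix a hole pattern $A$. Place marks at the times $t_l=\inf\{t:A(t)\ge ls\}$, $l\ge0$. Each packet uses a range $(y,y+s]$ of values of $A$, and this range contains a multiple of $s$. So each transmission contains a mark strictly after its start and no later than its end.

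Consider a counter that registers $t_0=0$. After each registration it waits for the next contention time and then registers the first later mark. Use the same contention times as the WLAN. By induction, its $k$-th registration after $t_0$ is no later than the mark of the $k$-th packet.

Let $q_l$ be the probability that $t_l$ is registered. From now on, sums run over marks in $[0,T]$. The expected number of packets completed by $T$ is at most $H=\sum_lq_l$.

Conditioning on the last registered mark at or before $t_l$ gives

$$\sum_{j\le l}q_jK(t_l-t_j)=1,\qquad K(y)=(1-|y|/W)_+ .$$

Multiplying by $q_l$ and summing yields

$$2H=\sum_lq_l^2+\sum_{j,l}q_jq_lK(t_l-t_j).\tag{11}$$

Let $M(y)$ be the number of these marks in the window $[y,y+W)$, and let $R(y)$ be the sum of their $q_l$. Marks $t_j$ and $t_l$ share a window for a set of $y$ of length $WK(t_l-t_j)$. Within a nonempty window, $\sum q_l^2\ge R^2/M$. So (11) and the Cauchy–Schwarz inequality give

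$$2HW\ge\int_{M\ge1}\frac{R^2}{g(M)}\,dy\ge\frac{\big(\int R\,dy\big)^2}{\int g(M)\,dy}=\frac{H^2W^2}{\int g(M)\,dy}.$$

The function $M$ vanishes outside $[-W,T]$, and $\int M\,dy\le W(A(T)/s+1)$. Since $g$ is concave and increasing, Jensen's inequality gives

$$H\le\frac2W(T+W)\,g\Big(\frac{W(A(T)/s+1)}{T+W}\Big).$$

Dividing by $T$ and letting $T\to\infty$ completes the proof. ∎

## 5 Numerical Results

The values in this section are evaluations of exact formulas.

Table 1 shows the fraction $\Lambda\tau$ of the holes that the WLAN uses when $C$ is uniform on $[0,W]$. It compares two packet distributions with the same mean $s$.

**Table 1. Fraction of holes used.**

| $W/\tau$ | Even pattern, either distribution | Supremum, sizes uniform on $[0,2s]$ | Supremum, fixed size $s$ |
|---|---|---|---|
| 0.5 | 0.800 | 0.800 | 1.000 |
| 1 | 0.667 | 0.667 | 1.000 |
| 1.5 | 0.571 | 0.571 | 0.778 |
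| 2 | 0.500 | 0.500 | 0.667 |
| 4 | 0.333 | 0.333 | 0.400 |

With uniform sizes no allocation improves on the even one. With fixed sizes, narrow vertical stripes of one packet each improve on it by up to 50%.

The role of reversibility is visible even with unit exponential requirements. Take a directed cycle of $n$ stages. In each period of length $y$, let every resource supply $y$ units, in disjoint windows that follow the order of the stages. Each visit needs on average $1/(e^y-1)$ extra periods. The mean cycle time is therefore $y+ny/(e^y-1)$, compared with $n$ for the even pattern. For $n=2$ this equals $y\coth(y/2)>2$, in agreement with Theorem 1. For $n=3$ and $y=1$ it equals $2.746$, a throughput gain of about 9%.

## 6 Conclusion

For protocols with independent stage requirements, an even supply of resources is optimal at all mean rates exactly when the protocol is reversible and the requirements are sine-positive. This gives a precise range of validity to the preference for sporadic opportunities observed in [1]. The same criterion decides Ross's loss inequality for one server without a buffer. Fixed-size packets lie outside this range. If the contention density is bounded and nonincreasing and the peak rate is unrestricted, the best patterns save half a packet time per cycle, up to a second-order term.

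Two questions remain open here. Theorem 1 does not rank two non-proportional patterns, such as horizontal and vertical striping when frame loads are random or contention continues through the uplink. It also does not cover the dependence between successive contention times in the exact 802.11 backoff process.
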